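\documentclass[10pt]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{exx}{Example}
\newenvironment{example}{\begin{exx}}{\hfill $\circ$ \end{exx}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SGN}{\operatorname{SGN}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\null\hfill$\blacksquare$}

\title{Soft resets at high gain: partial jumps and an exact mean convergence rate for quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-reset controllers are meant to imitate hard-reset controllers when their gain is large. This expectation is examined for controllers that reset their state to zero when it opposes their input. At a transversal, nondegenerate entry into the jump set, the high-gain limit is shown to multiply the controller state by a factor that solves an integral equation and need not be zero. The consequences are worked out for the soft-reset heavy-ball loop with a quadratic objective of Hessian $H>0$, a constant gain, and underdamped base dynamics. After a rescaling, this loop is Hamiltonian and preserves an explicit probability measure. Its exponential convergence rate, averaged over that measure, is computed exactly for every gain. Without base damping, in two or more dimensions, the mean rate increases with the gain to the finite limit $\frac{2}{\pi}\int_0^\infty\det(I+t^2H^{-1})^{-1/2}dt$, which has order $(\tr H^{-1})^{-1/2}$ up to a logarithm. Bounds of this order hold for most initial conditions at large gain. On well-conditioned problems in dimension $n$, the mean rate is therefore smaller than the hard-reset rate by a factor of order at least $\sqrt n$, whatever the gain.
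\end{abstract}

\section{Introduction}

Reset control goes back to the Clegg integrator \cite{Clegg} and the first-order reset elements of \cite{Horowitz}. Its modern stability theory uses hybrid models; see \cite{NZT} and the survey \cite{Survey}. Teel \cite{Teel} proposed replacing each jump by a fast motion toward the reset value, active only in the jump set. Le and Teel \cite{LeTeel} developed these \emph{soft resets} for nonlinear systems and proved that, at sufficient gain, they retain passivity when the controller has a strongly convex energy function. Max-of-quadratics certificates followed in \cite{Bertollo}, and an application to parameter identification in \cite{Tuners}. In optimization, resetting the momentum when it points uphill is the adaptive restart of \cite{Restart}. Continuous-time versions with hard and with soft resets appear in \cite{HHB}, where rate guarantees are sought through matrix inequalities. For recent results on Hamiltonian flows with hard resets, see \cite{Wang}. The soft-reset gain is presented in \cite{LeTeel} and \cite{Bertollo} as a way of approaching the hard-reset behavior. To our knowledge, however, the existing results are sufficient conditions for stability or performance. They neither identify the high-gain limit nor give an exact convergence rate for a multivariable soft-reset loop.

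In this work, we ask what a soft reset does as its gain tends to infinity, and how fast the resulting loop can converge. Section \ref{sec:jump} finds the limiting jump law for a class of nonlinear loops. In the manipulator and optimization examples of \cite{LeTeel}, a transversal reset with nonzero plant output remains partial at infinite gain. Section \ref{sec:measure} shows that the underdamped optimization loop with a quadratic objective is conservative after rescaling. Section \ref{sec:rate} uses this structure to obtain the exact mean rate, bounds for most initial conditions, and a local extension to non-quadratic objectives with positive base damping. Section \ref{sec:ill} compares soft resets with hard resets and with constant damping.

\section{Notation}

The Euclidean norm is $|\cdot|$, and $\mathbf 1_S$ is the indicator function of a set $S$. We let $\SGN(s):=\{s/|s|\}$ for $s\neq0$ and $\SGN(0):=[-1,1]$. The subdifferential of a convex function $G$ is $\partial G$. Solutions of differential inclusions are locally absolutely continuous. For hard-reset systems, we consider only solutions that continue for all ordinary time. ``Almost every'' refers to Lebesgue measure unless another measure is named.

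\section{The high-gain limit of a soft reset}
\label{sec:jump}

Consider a plant with state $x_p$ and output $y_p=h_p(x_p)$, connected through $u_c=-y_p$ to a controller whose state $x_c$ has the dimension of $y_p$. Let $x:=(x_p,x_c)$, let $F=(F_p,F_c)$ be the closed-loop vector field without resets, and define
\begin{align*}
\varphi(x):=x_c^Th_p(x_p),\quad C:=\{\varphi\le0\},\quad D:=\{\varphi\ge0\}.
\end{align*}
The hard-reset loop flows by $\dot x=F(x)$ in $C$ and jumps to $(x_p,0)$ from $D$. Its soft-reset implementation \cite{LeTeel} is
\begin{align}
\dot x\in F(x)-\gamma w(x)\big(\SGN(\varphi(x))+1\big)(0,x_c), \label{eq:soft}
\end{align}
where the gain is written as a number $\gamma>0$ times a fixed shape $w$. Let $q:=\langle\nabla\varphi,F\rangle$.

\begin{assumption}
\label{as:entry}
The data of (\ref{eq:soft}) and the point $\bar x=(\bar x_p,\bar x_c)$ satisfy:
\begin{enumerate}
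\item ({\em Regularity}) $F$ and $w$ are continuous, $w>0$, and $h_p$ is continuously differentiable.
\item ({\em Transversal entry}) $\varphi(\bar x)=0$ and $q(\bar x)>0$. \done
\end{enumerate}
\end{assumption}

The whole segment $\xi(s):=(\bar x_p,s\bar x_c)$, $s\in[0,1]$, lies in $\{\varphi=0\}$. A soft reset therefore runs along the switching surface, and the slow field $F$ decides when it ends. Define
\begin{align}
\Psi(\lambda):=\int_\lambda^1\frac{q(\xi(s))}{w(\xi(s))\,s^2}\,ds,\qquad \lambda\in(0,1]. \label{eq:Psi}
\end{align}
This function is positive just to the left of $1$. Let $\lambda_*$ be its largest zero in $(0,1)$, with $\lambda_*:=0$ if there is none. The role of $\Psi$ is analogous to that of the entry--exit integral for slow--fast systems \cite{EntryExit}.

\begin{theorem}
\label{th:jump}
Let Assumption \ref{as:entry} hold, and let $x^\gamma$ be any maximal solution of (\ref{eq:soft}) from $\bar x$. As $\gamma\to\infty$:
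\begin{enumerate}
\item If $\lambda_*>0$ and $q(\xi(\lambda_*))\ne0$, then $x^\gamma$ first returns to $\{\varphi=0\}$ at a time $t_\gamma=O(1/\gamma)$, and $x^\gamma(t_\gamma)\to(\bar x_p,\lambda_*\bar x_c)$. It then remains in $\{\varphi<0\}$ for a time bounded away from zero.
\item If $\lambda_*=0$, then $x^\gamma(t_\gamma)\to(\bar x_p,0)$ for some $t_\gamma\to0$.
\end{enumerate}
Moreover, $\lambda_*>0$ whenever $q(\bar x_p,0)<0$.
\end{theorem}

{\em Proof.}
Since $\langle\nabla\varphi,(0,x_c)\rangle=\varphi$, every solution satisfies
\begin{align}
\dot\varphi=q-2\gamma w\max\{\varphi,0\}. \label{eq:phidot}
\end{align}
Thus $\varphi>0$ on an initial open interval. On that interval, put $\lambda(t):=\exp(-2\gamma\int_0^tw(x^\gamma))$. Then
\begin{align*}
\dot x_p=F_p,\qquad \frac{d}{dt}\frac{x_c}{\lambda}=\frac{F_c}{\lambda},\qquad \frac{d}{dt}\frac{\varphi}{\lambda}=\frac{q}{\lambda}.
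\end{align*}
Fix $\delta\in(0,1)$ and a compact neighborhood $N$ of $\xi([0,1])$. While $\varphi>0$, $\lambda\ge\delta$ and $x^\gamma\in N$, the elapsed time is $O(1/\gamma)$. The first two equations give $x^\gamma=\xi(\lambda)+O(1/\gamma)$, so the boundary of $N$ is not reached when $\gamma$ is large. Integrating the third equation with $dt=-d\lambda/(2\gamma w\lambda)$ gives
\begin{align}
2\gamma\varphi/\lambda=\Psi(\lambda)+o(1), \label{eq:layer}
\end{align}
uniformly on this time interval. Also, $\varphi$ cannot return to zero while $\lambda$ is in a small fixed neighborhood of $1$, because $q>0$ there.

In case 1), $\Psi>0$ on $(\lambda_*,1)$ and $\Psi'(\lambda_*)\neq0$. Hence $q(\xi(\lambda_*))<0$ and $\Psi<0$ just to the left of $\lambda_*$. By (\ref{eq:layer}) with $\delta=\lambda_*/2$, the first return occurs and $\lambda(t_\gamma)\to\lambda_*$. By (\ref{eq:phidot}), the solution then enters $\{\varphi<0\}$, where $\dot x=F(x)$, and it cannot come back before leaving a fixed neighborhood of $\xi(\lambda_*)$. In case 2), (\ref{eq:layer}) shows that $\lambda$ reaches any given $\delta$ once $\gamma$ is large, and we let $\delta$ decrease to zero sufficiently slowly. Finally, $q(\bar x_p,0)<0$ implies $\Psi(\lambda)\to-\infty$ as $\lambda\to0$.
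\done

\begin{example}
\label{ex:partial}
Let $w\equiv1$, let $F$ be affine in $x_c$, and let $F_c=A_cx_c-B_cy_p$ with $B_c+B_c^T>0$. The manipulator and optimization examples of \cite{LeTeel} have this form. Suppose $y_p\ne0$ at a transversal entry. Then $s\mapsto q(\xi(s))$ is a polynomial of degree at most two, equal to $-y_p^TB_cy_p<0$ at $0$ and positive at $1$. So $\lambda_*>0$, and the polynomial has exactly one root in $(0,1)$, which lies in $(\lambda_*,1)$ by Rolle's theorem. Case 1) applies, and the limiting reset is partial.

A scalar reset can be partial too. Suppose that $y_p=0$ and $\dot y_p=\alpha+\beta x_c$ at $\bar x_p$, with $\beta>0$. Then $\Psi(\lambda)=\beta\bar x_c^2(1-\lambda)-\alpha\bar x_c\log\lambda$. If $\alpha\bar x_c\ge0$, the reset is complete. Otherwise $R:=-\beta\bar x_c/\alpha>1$, and case 1) applies with the root in $(0,1)$ of $\lambda_*=e^{-R(1-\lambda_*)}$.
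\end{example}

\section{An invariant measure for the optimization loop}
\label{sec:measure}

To minimize $J:\R^n\to\R$, the loop of \cite{LeTeel}, \cite{HHB} is
\begin{align}
\begin{split}
\dot x_p&=x_c,\\
\dot x_c&\in-\nabla J(x_p)-Kx_c-\gamma\big(\SGN(\varphi)+1\big)x_c,
\end{split}\label{eq:loop}
\end{align}
with $\varphi=x_c^T\nabla J(x_p)$. For twice continuously differentiable $J$, (\ref{eq:Psi}) becomes $\Psi(\lambda)=(1-\lambda)(\bar x_c^T\nabla^2J\,\bar x_c-|\nabla J|^2/\lambda)$. The limiting jump at a transversal entry is thus
\begin{align}
x_c^+=\frac{|\nabla J(x_p)|^2}{x_c^T\nabla^2J(x_p)\,x_c}\;x_c . \label{eq:inversion}
\end{align}
When $\nabla J\neq0$ and $\nabla^2J>0$, this is an inversion in an ellipsoid. Unlike a hard reset, it loses no information. We next show that a conservative structure is present at every finite gain.

\begin{assumption}
\label{as:quad}
The data of (\ref{eq:loop}) satisfy:
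\begin{enumerate}
\item ({\em Quadratic objective}) $J(x_p)=\frac12x_p^THx_p$, where $H=H^T$ has eigenvalues $0<\mu=\mu_1\le\dots\le\mu_n=L$.
\item ({\em Underdamped base dynamics and constant gain}) $0\le K<2\sqrt\mu$ and $\gamma>0$. \done
\end{enumerate}
\end{assumption}

Let $\Omega:=H^{1/2}$ and use the coordinates $z=(a,b):=(\nabla J(x_p),\Omega x_c)$, in which $\varphi(z)=a^T\Omega^{-1}b$. With $G(s):=\frac K2s+\gamma\max\{s,0\}$, the loop is the case $g=0$ of
\begin{align}
\dot z=(\Omega b,-\Omega a)+g(z)-2k\,(0,b),\quad k\in\partial G(\varphi(z)). \label{eq:z}
\end{align}
The term $g$ will be needed for non-quadratic objectives. Off the switching surface, $k=K/2+\gamma\mathbf 1_D(z)$, and we use $k$ to denote this function as well. Define
\begin{align}
W(z):=\tfrac12|z|^2+G(\varphi(z)),\quad m(dz):=\frac{e^{-W(z)}dz}{\int e^{-W}} . \label{eq:W}
\end{align}
The function $W$ is homogeneous of degree two. It is positive definite because $|\varphi(z)|\le|z|^2/(2\sqrt\mu)$ and $K<2\sqrt\mu$.

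Write $z=e^{-\theta}\zeta$ with $W(\zeta)=1$, and let $m_1$ be the law of $\zeta$ under $m$. By homogeneity, $\theta$ and $\zeta$ are independent under $m$, and for some constant $c_0>0$,
\begin{align}
\nu(dz):=c_0W(z)^{-n}dz=d\theta\,m_1(d\zeta). \label{eq:nu}
\end{align}

The following lemma disposes of sliding and of accumulating switches. Its last step is a standard argument about the avoidance of small sets by flows; compare \cite{Aizenman}.

\begin{lemma}
\label{lem:flow}
Let $g$ be continuously differentiable on an open set $\mathcal U$, and let $q:=|b|^2-|a|^2+\langle\nabla\varphi,g\rangle$. Suppose $\nabla\varphi$ and $\nabla q$ are linearly independent on $\mathcal U$, and let $\Sigma:=\{z\in\mathcal U:\varphi=q=0\}$. Then (\ref{eq:z}) generates a locally Lipschitz local flow $\Phi_t$ on $\mathcal U\setminus\Sigma$, with
\begin{align}
\det\frac{\partial\Phi_t}{\partial z}(z)=\exp\int_0^t(\operatorname{div}g-2nk)(\Phi_s(z))\,ds \label{eq:jac}
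\end{align}
whenever $\varphi\neq0$ at both $z$ and $\Phi_t(z)$. From almost every point, the solution in $\mathcal U$ does not reach $\Sigma$ in finite forward or backward time.
\end{lemma}

{\em Proof.}
Every solution satisfies $\dot\varphi=q-2G(\varphi)$. Off $\Sigma$, the two smooth vector fields therefore cross $\{\varphi=0\}$ transversally, in the same direction. This gives uniqueness in both time directions and, by the implicit function theorem, a locally Lipschitz flow. Each crossing contributes to the derivative of the flow the saltation matrix $I\pm2\gamma(0,b)\nabla\varphi^T/q$, whose determinant is $1\pm2\gamma\varphi/q=1$. Liouville's formula between crossings gives (\ref{eq:jac}).

Let $\rho:=(\varphi^2+q^2)^{1/2}$. Since $(\varphi,q)$ is a submersion onto an open subset of $\R^2$, the function $1/\rho$ is locally integrable on $\mathcal U$. Fix a compact set $Q\subset\mathcal U$ and $T>0$. Let $T(z)$ be the smaller of $T$ and the exit time from $Q\setminus\Sigma$. By Fubini's theorem and (\ref{eq:jac}), there is a constant $c$ with
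\begin{align*}
\int_Q\int_0^{T(z)}\frac{dt\,dz}{\rho(\Phi_t(z))}\le Te^{cT}\int_Q\frac{dz}{\rho(z)}<\infty .
\end{align*}
If a solution in $Q$ reaches $\Sigma$ at a time $t_0\le T$, then $\rho=O(t_0-t)$ along it, and the inner integral is infinite. Such initial points form a null set. Exhausting $\mathcal U$ and $[0,\infty)$, and repeating the argument in backward time, completes the proof.
\done

\begin{theorem}
\label{th:measure}
Let Assumption \ref{as:quad} hold. Every solution satisfies $\dot W=-2kW$ for almost all $t$. From almost every $z$ the solution $\Phi_t(z)$ is unique, and the rescaled flow
\begin{align*}
\widehat\Phi_t(z):=\exp\Big(\int_0^tk(\Phi_s(z))\,ds\Big)\,\Phi_t(z)
\end{align*}
preserves both $W$ and $m$. The convergence rate
\begin{align*}
r(z):=-\lim_{t\to\infty}t^{-1}\log|\Phi_t(z)|
\end{align*}
exists almost everywhere, is at least $K/2$, and is $\widehat\Phi$-invariant. For each $\widehat\Phi$-invariant measurable set $S$,
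\begin{align}
\int_Sr\,dm=\int_Sk\,dm. \label{eq:birkhoff}
\end{align}
\end{theorem}

{\em Proof.}
Along a solution, $\dot\varphi=0$ at almost every time at which $\varphi=0$. Hence $\frac d{dt}G(\varphi)=k\dot\varphi$ almost everywhere, and
\begin{align*}
\dot W=-2k|b|^2+k\big(|b|^2-|a|^2-2G(\varphi)\big)=-2kW .
\end{align*}
In particular, nonzero solutions exist for all time and do not reach the origin. For $z\ne0$, the vectors $\nabla\varphi=(\Omega^{-1}b,\Omega^{-1}a)$ and $\nabla q=2(-a,b)$ are nonzero and orthogonal. Lemma \ref{lem:flow} applies on $\R^{2n}\setminus\{0\}$ and gives uniqueness almost everywhere.

By (\ref{eq:jac}), $\Phi_t$ multiplies volume by $\exp(-2n\int_0^tk)$. It multiplies $W^n$ by the same factor, so it preserves $\nu$. By homogeneity it has the form
\begin{align*}
(\theta,\zeta)\mapsto\Big(\theta+\int_0^tk,\ \widehat\Phi_t(\zeta)\Big),
\end{align*}
with a shift that does not depend on $\theta$. Applying the invariance of (\ref{eq:nu}) to sets $[0,1]\times A$ gives $m_1(\widehat\Phi_t^{-1}(A))=m_1(A)$. Since $\widehat\Phi_t$ leaves $\theta$ unchanged, it preserves $m$. Finally, $W$ is comparable to $|z|^2$, so $r$ is the time average of the bounded function $k\geq K/2$ along $\widehat\Phi$. The remaining claims are Birkhoff's ergodic theorem.
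\done

The rescaled state obeys the Hamiltonian equations
\begin{align}
\begin{split}
\dot a&=\Omega b+ka=\Omega\nabla_bW,\\
\dot b&=-\Omega a-kb=-\Omega\nabla_aW .
\end{split}\label{eq:ham}
\end{align}
For constant damping, such a rescaling is classical; see \cite{Conformal} for conformal Hamiltonian systems, and \cite{Dettmann} for a Hamiltonian description of a different feedback damping, the isokinetic thermostat. The feature special to (\ref{eq:loop}) is that the term of the Hamiltonian that multiplies the damping coefficient is exactly the switching function. Switching the damping therefore leaves $W$ unchanged.

\section{Convergence rates}
\label{sec:rate}

Let $\bar r:=\int r\,dm$. Averaging a growth rate over an invariant law of directions is a familiar device for linear stochastic systems \cite{Khasminskii}. Here the law is explicit, so the average can be evaluated.

Let $\E$ denote expectation with $a$ and $b$ independent standard Gaussian vectors. Put $X:=a^T\Omega^{-1}b$, $s_a:=|\Omega^{-1}a|$ and $s_b:=|\Omega^{-1}b|$. Given $a$, the variable $X$ is a centered Gaussian with standard deviation $s_a$. Its density $f_X$ is thus even and strictly decreasing on $(0,\infty)$. For real $t$,
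\begin{align}
\begin{split}
\E e^{itX}&=\det(I+t^2H^{-1})^{-1/2},\\
\E e^{tX}&=\det(I-t^2H^{-1})^{-1/2}\quad(|t|<\sqrt\mu).
\end{split}\label{eq:mgf}
\end{align}
Define $Z(s):=\E[e^{-sX}\mathbf 1_{X>0}]$ for $s>-\sqrt\mu$, and
\begin{gather*}
\sigma^2:=\tr H^{-1},\qquad \sigma_*^2:=\sigma^2-1/\mu,\\
\Lambda:=\frac2\pi\int_0^\infty\frac{dt}{\sqrt{\det(I+t^2H^{-1})}} .
\end{gather*}

\begin{theorem}
\label{th:mean}
If Assumption \ref{as:quad} holds, then
\begin{align}
\bar r=\frac K2+\frac{\gamma Z(K/2+\gamma)}{Z(K/2+\gamma)+Z(-K/2)}, \label{eq:mean}
\end{align}
and this expression is strictly increasing in $\gamma$. If $n\ge2$, then
\begin{align}
\lim_{\gamma\to\infty}\bar r=\frac K2+\frac{\Lambda}{2Z(-K/2)}\le\frac K2+\Lambda e^{-K^2\sigma^2/8}. \label{eq:limit}
\end{align}
This limit equals $\Lambda$ when $K=0$, and
\begin{align}
\sqrt{\frac2\pi}\le\sigma\Lambda\le\frac32+\frac2\pi\log\frac{\sigma}{\sigma_*}. \label{eq:Lambda}
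\end{align}
\end{theorem}

{\em Proof.}
By (\ref{eq:birkhoff}), $\bar r=K/2+\gamma m(D)$. The density of $m$ relative to the Gaussian law is proportional to $e^{-G(X)}$. This function has integral $Z(K/2+\gamma)$ over $D$ and, by the symmetry of $X$, integral $Z(-K/2)$ over $C$. This proves (\ref{eq:mean}). The denominator there decreases with $\gamma$, while the numerator
\begin{align*}
\int_0^\infty e^{-u}\,e^{-Ku/(2\gamma)}f_X(u/\gamma)\,du
\end{align*}
increases to $f_X(0^+)$. For $n\ge2$ the characteristic function in (\ref{eq:mgf}) is integrable, and Fourier inversion gives $2f_X(0^+)=\Lambda$. We have $2Z(0)=1$ and, by (\ref{eq:mgf}),
\begin{align*}
2Z(-K/2)\ge\E\cosh(KX/2)\ge e^{K^2\sigma^2/8}.
\end{align*}
This proves (\ref{eq:limit}) and the claim for $K=0$.

Conditioning on $a$ gives
\begin{align}
\Lambda=\sqrt{2/\pi}\;\E s_a^{-1}. \label{eq:cond}
\end{align}
Since $\E s_a^2=\sigma^2$, Jensen's inequality gives the lower bound in (\ref{eq:Lambda}). For the upper bound, note that
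\begin{align*}
\sum_{i<j}\frac1{\mu_i\mu_j}=\frac12\sum_i\frac1{\mu_i}\Big(\sigma^2-\frac1{\mu_i}\Big)\ge\frac{\sigma^2\sigma_*^2}{2}.
\end{align*}
Hence $\det(I+t^2H^{-1})\ge1+\sigma^2t^2+\sigma^2\sigma_*^2t^4/2$. With $u=\sigma t$ and $B:=\sqrt2\,\sigma/\sigma_*$,
\begin{align*}
\frac\pi2\sigma\Lambda\le\int_0^\infty\min\Big\{1,\frac1u,\frac B{u^2}\Big\}du=2+\log B,
\end{align*}
and $(4+\log2)/\pi<3/2$.
\done

The rescaled flow need not be ergodic, even on a level set of $W$ (see Section \ref{sec:iso}). The mean could therefore conceivably be carried by a few fast solutions. The next theorem shows that most solutions have a rate of order at least $1/\sigma$, with constants that are independent of the dimension and the conditioning.

\begin{theorem}
\label{th:most}
Let Assumption \ref{as:quad} hold and let $\varepsilon>0$. If $n\ge2$, then for every gain,
\begin{align}
m\big(r>K/2+\Lambda/\varepsilon\big)\le\varepsilon. \label{eq:upper}
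\end{align}
For each $\alpha\in(0,1)$ there is a constant $c_\alpha$, depending only on $\alpha$, such that, for all $n\geq1$ and $\gamma\ge1/\sigma$,
\begin{align}
m\big(r<\varepsilon/\sigma\big)\le c_\alpha\varepsilon^\alpha. \label{eq:lower}
\end{align}
\end{theorem}

{\em Proof.}
The bound (\ref{eq:upper}) is Markov's inequality for $r-K/2\geq0$, whose mean is at most $\Lambda$.

For (\ref{eq:lower}), measure time in units of $\sigma$. This multiplies $\Omega$, $K$, $\gamma$ and $r$ by $\sigma$ and leaves $m$ unchanged, so we may take $\sigma=1$ and $\gamma\ge1$. Since $r\ge K/2$, we may also assume $K/2<\varepsilon\le1/4$. Let $S:=\{r<\varepsilon\}$ and $\delta:=m(S)$. By (\ref{eq:birkhoff}), and because $k\ge1$ on $D$,
\begin{align}
\int_Sk\,dm\le\varepsilon\delta,\qquad m(S\cap C)\ge\tfrac34\delta. \label{eq:S}
\end{align}

Let $V_\pm:=\frac12(s_b^2\pm s_a^2)$. Along (\ref{eq:ham}), $\dot V_-=-2\varphi-2kV_+$. Integrating over $t\in[0,1]$ and over the invariant set $S$ gives $\int_S(\varphi+kV_+)\,dm=0$. Using $k\geq1$ on $D$ again,
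\begin{align}
\int_{S\cap C}|\varphi|\,dm\le\int_Sk\,(|\varphi|+V_+)\,dm. \label{eq:virial}
\end{align}

Fix $\ell\ge2$ and $\beta\in(0,1)$, and let $c$ denote constants that depend only on $\ell$ and $\beta$. We claim that
\begin{align}
\int k\,(|\varphi|+V_+)^\ell dm\le c,\qquad\int|\varphi|^{-\beta}dm\le c. \label{eq:moments}
\end{align}
Since $\sum_i\mu_i^{-1}=1$, the variable $s_a^2$ is a convex combination of squared standard Gaussians. If $N$ is a standard Gaussian independent of $a$, Jensen's inequality gives $\E s_a^j\le\E|N|^j$ for $j\ge2$ and for $-1<j<0$. Also, $X$ has the law of $s_aN$. So all moments of $s_a$, $s_b$ and $|X|$ of order greater than $-1$ are bounded in terms of the order alone. By (\ref{eq:mgf}), $\E e^{|X|/2}\le2(3/4)^{-1/2}$.

Because $\E e^{-G(X)}\ge1/2$, the density of $m$ relative to the Gaussian law is at most $2e^{|X|/4}$ everywhere and at most $2e^{-\gamma X}$ on $D$. The second integral in (\ref{eq:moments}) is thus at most $1+2e^{1/4}\E|X|^{-\beta}$. In the first integral, write $k=K/2+\gamma\mathbf 1_D$. The part with $K/2\leq1/4$ is bounded by the Cauchy--Schwarz inequality. For the other part,
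\begin{align*}
\E[X^\ell\,\gamma e^{-\gamma X}\mathbf 1_{X>0}]&\le\E|X|^{\ell-1},\\
\E[s_a^{2\ell}\,\gamma e^{-\gamma X}\mathbf 1_{X>0}]&\le\E s_a^{2\ell-1}.
\end{align*}
The first line uses $ue^{-u}\le1$. The second holds because the conditional density of $X$ given $a$ is at most $1/s_a$, and it holds equally for $s_b$. This proves (\ref{eq:moments}).

Two applications of H\"older's inequality, with (\ref{eq:S})--(\ref{eq:moments}), now give
\begin{align*}
\big(\tfrac34\delta\big)^{1+1/\beta}\le c\int_{S\cap C}|\varphi|\,dm\le c\,(\varepsilon\delta)^{1-1/\ell}.
\end{align*}
Hence $\delta^{1/\beta+1/\ell}\le c\,\varepsilon^{1-1/\ell}$. Choosing $\ell$ large and $\beta$ close to $1$ gives (\ref{eq:lower}).
\done

Although $m$ depends on $\gamma$, the conditional law $m(\,\cdot\mid C)$ does not. For $K=0$ it is the standard Gaussian law of $z$ conditioned on the flow set. Since $m(C)\ge1/2$, Theorem \ref{th:most} holds for this fixed law with both right-hand sides doubled. Letting $\varepsilon\to0$ in (\ref{eq:lower}) shows that, for $\gamma\ge1/\sigma$, almost every solution converges exponentially, even when $K=0$.

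For a non-quadratic objective, (\ref{eq:mean}) still determines the mean settling time near the minimizer. The appropriate initial law is now the flux through a level set of $W$, and the argument is a version of Little's formula \cite{Little}: mean transit time equals volume divided by flux.

\begin{theorem}
\label{th:nonquad}
Let $J$ be three times continuously differentiable near the origin, with $\nabla J(0)=0$ and $H:=\nabla^2J(0)>0$. Fix $\gamma>0$ and $0<K<2\sqrt\mu$, and define $W$, $m_1$ and $\bar r$ from $H$. Start (\ref{eq:loop}) at $z=\varepsilon\zeta$, where $\zeta$ has the law $k\,m_1/\bar r$. Let $\tau_\eta$ be the first time at which $W=\eta^2\varepsilon^2$. Then, as $\varepsilon\to0$, the mean of $\tau_\eta$ is
\begin{align*}
\big(1+O(\varepsilon)\big)\frac{\log(1/\eta)}{\bar r},
\end{align*}
uniformly in $\eta\in(0,1)$.
\end{theorem}

{\em Proof.}
Near the origin, $z=(\nabla J(x_p),\Omega x_c)$ is a change of coordinates that puts the loop in the form (\ref{eq:z}), with $g=((\nabla^2J(x_p)-H)\Omega^{-1}b,\,0)$. This function is continuously differentiable, is $O(|z|^2)$, and has derivative $O(|z|)$. It changes $\nabla q$ by $O(|z|^2)$, so Lemma \ref{lem:flow} applies on a small punctured sublevel set of $W$. There, after shrinking the set if necessary, the computation in Theorem \ref{th:measure} gives
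\begin{align*}
\dot\theta=k+O(|z|)\ge K/4 .
\end{align*}
Hence $\int_0^\infty|z|\,dt=O(\varepsilon)$ for solutions starting in $\{W\le\varepsilon^2\}$. By (\ref{eq:jac}), $\Phi_t$ multiplies $\nu$ on this set by
\begin{align*}
\exp\int_0^t(\operatorname{div}g-2nk+2n\dot\theta)\,ds=1+O(\varepsilon),
\end{align*}
uniformly in $t\geq0$.

Consider the map $(\zeta,t)\mapsto\Phi_t(\varepsilon\zeta)$ for $t>0$, defined until the solution reaches $\Sigma$. It is locally Lipschitz and injective, and it pulls $\nu$ back to
\begin{align*}
(1+O(\varepsilon))\,\dot\theta(0)\,dt\,m_1(d\zeta)=(1+O(\varepsilon))\,k(\zeta)\,dt\,m_1(d\zeta).
\end{align*}
It is defined for all $t$ for $m_1$-almost every $\zeta$, since otherwise a set of positive volume would reach $\Sigma$. Its image has full measure in $\{0<W<\varepsilon^2\}$, since almost every point of that set flows backward to $\{W=\varepsilon^2\}$ without meeting $\Sigma$. The shell $\{\eta^2\varepsilon^2<W<\varepsilon^2\}$ has $\nu$-measure $\log(1/\eta)$ and corresponds to $0<t<\tau_\eta$. Therefore $\log(1/\eta)=(1+O(\varepsilon))\int k\,\tau_\eta\,dm_1$, which is the claim.
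\done

\section{Illustrations}
\label{sec:ill}

In all three illustrations, $J$ is quadratic and $K=0$.

\subsection{An isotropic objective}
\label{sec:iso}

Let $H=I$ and $n\ge2$. Take an initial state in $C$ for which the $n\times2$ matrix $[x_p\ \ x_c]$ has condition number $\chi\in(1,\infty)$. The hard-reset loop resets within time $\pi/2$, moves radially to $x_p=0$, and resets again. It reaches the origin by time $\pi$.

For the soft-reset loop, (\ref{eq:ham}) conserves both $W$ and the area $A$ of the parallelogram spanned by $a$ and $b$. At every switch, the rescaled solution therefore has $|\dot\varphi|=2\kappa W$, where
\begin{align*}
\kappa:=\sqrt{1-A^2/W^2}=(\chi^2-1)/(\chi^2+1).
\end{align*}
Moreover, $\ddot\varphi=-4\varphi$ in $C$ and $\ddot\varphi=-4(1-\gamma^2)\varphi-4\gamma W$ in $D$. Each visit to $C$ lasts $\pi/2$, and each visit to $D$ lasts $\tau/\gamma$, where
\begin{align*}
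\tau=\int_0^\kappa\frac{ds}{1-(1-\gamma^{-2})s^2}<\operatorname{artanh}\kappa=\log\chi .
\end{align*}
Consequently,
\begin{align*}
r=\frac{\tau}{\pi/2+\tau/\gamma}<\frac2\pi\log\chi,
\end{align*}
with equality in the limit $\gamma\to\infty$. At every gain, the shape of the initial orbit fixes the convergence rate for all time.

\subsection{Well-conditioned objectives in high dimension}

Let $L\le16\mu/9$. Along the flow without resets, $\varphi$ is a trigonometric polynomial with mean zero, so almost every hard-reset solution resets at least once. After a reset at $x_p\neq0$, in an eigenbasis of $H$,
\begin{align*}
\varphi(t)=-\tfrac12\textstyle\sum_i\mu_i^{3/2}x_{p,i}^2\sin(2\sqrt{\mu_i}\,t).
\end{align*}
This is negative for $0<t<\pi/(2\sqrt L)$ and positive just after $\pi/(2\sqrt\mu)$. The next reset time $T$ lies between these values, so $\sqrt{\mu_i}\,T\in[3\pi/8,2\pi/3]$ and $|\cos(\sqrt{\mu_i}\,T)|\le1/2$ for every $i$. In every dimension, the hard-reset rate is thus at least
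\begin{align*}
(2/\pi)(\log 2)\sqrt\mu>0.44\sqrt\mu .
\end{align*}
In contrast, for $n\geq3$, (\ref{eq:cond}) and $\E|a|^{-2}=1/(n-2)$ give
\begin{align*}
\bar r<\Lambda\le\sqrt{\frac{2L}{\pi(n-2)}}\qquad\text{for every }\gamma .
\end{align*}
For $n=1000$, this is less than $0.034\sqrt\mu$. By (\ref{eq:upper}), a gap of order $\sqrt n$ also holds for most individual initial conditions.

\subsection{Ill-conditioned objectives with few slow modes}

Suppose $\mu_i\ge i^2\mu$, as for the modes of a vibrating string. Then $1/\mu\le\sigma^2\le\pi^2/(6\mu)$, and (\ref{eq:Lambda}) gives $\Lambda>0.62\sqrt\mu$ for $n\geq2$. By (\ref{eq:lower}), every gain $\gamma\ge\sqrt\mu$ gives a rate of order at least $\sqrt\mu$ from most initial conditions, uniformly in $n$ and $L$. The best constant damping gives the rate $\sqrt\mu$, but it must be tuned to $\mu$. The soft reset attains the same order using only an upper bound on $\mu$.

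\section{Conclusions}

A large gain does not in general turn a soft reset into a hard reset. For the loops considered here, the limiting jump at a transversal, nondegenerate entry is determined by (\ref{eq:Psi}), and in optimization it is the inversion (\ref{eq:inversion}). For underdamped quadratic problems, the rescaled soft-reset loop is Hamiltonian, which yields its mean convergence rate exactly. Without base damping, the rate available at high gain is governed by $\tr H^{-1}$, so many slow modes are costly while a large condition number is not. The rate theorems concern constant gains, continuous time, and almost every or randomly drawn initial conditions. They do not cover the null set of initial conditions with $x_c=0$, for which the rate with a general Hessian is not determined here.

\end{document}
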